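\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\EP}{\texttt{EXISTS-PERM}}
\newcommand{\GP}{\texttt{GAP-PERM}}

\title{On the Cost of Finding Neural Networks Inside Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can conceal a second model that appears only when its weights are permuted. Guo, Wu and Weinberger proved that deciding whether some permutation fits a dataset is NP-complete, using specially chosen weights and a vanishing gap in loss. We give tight running-time bounds that hold for prescribed weights. If the weights have $N$ distinct arrangements, a detector for linear models with running time $N^{\alpha}$ yields a $2^{\alpha n+o(n)}$-time algorithm for CNF satisfiability with unbounded clause width. Trying all arrangements, which is $d!$ of them for $d$ distinct weights, therefore has the optimal exponent unless exhaustive search can be beaten both for CNF formulas and for hypercliques. For a simple class of deep convolutional networks, we prove unconditionally that telling a perfect hidden model from pure guessing has exactly the same exponent as formula satisfiability. That distinction is NP-hard even for linear models.
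\end{abstract}

\section{Introduction}
A steganographic scheme is useful only if inspecting its carrier is expensive. In the TrojanNet scheme of Guo, Wu and Weinberger~\cite{guo}, the carrier is a neural network, and a secret permutation of its weights turns it into a model for a different task. An inspector who suspects a particular task can collect labeled data and look for a permutation that performs well on it. The main theoretical result of~\cite{guo} is that this problem is NP-complete for two regression losses and two classification losses.

That result leaves the inspector three reasons for hope. First, the search might be far cheaper than trying all $d!$ permutations. The hard instances of~\cite{guo} for the binary loss only compare pairs of weights, so dynamic programming solves them in about $2^d$ steps. Second, those reductions choose the weights, whereas a real carrier receives its weights from training. Third, they separate two losses that differ by about one example, whereas the inspector only needs to tell a working model from a useless one.

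In this paper, we address all three. We fix the carriers in advance, subject only to mild conditions on their size and precision, and let our reductions choose the data. We show that linear inequalities on the arrangements of any such carrier can encode a satisfiability problem on essentially as many bits as it takes to name an arrangement. This gives an exponent-preserving reduction for linear models under the absolute, binary and logistic losses. For convolutional networks we identify the exponent exactly, even when the inspector is promised that the best permuted model is either perfect or no better than guessing. We also prove that this promise problem is NP-hard for linear models. In the two linear cases that our tight bounds omit, namely the square loss and a constant gap in error, we give algorithms that beat exhaustive search.

\section{Background}

\paragraph{Hardness of placing weights.} The closest results are Theorems 1 and 2 of~\cite{guo}, both proved for linear models. Myrisiotis~\cite{myrisiotis} studies building a ReLU network from a given multiset of parameters. He proves NP-completeness already for two examples, and completeness for higher classes when the target is given succinctly. There too the reduction chooses the multiset. We know of no earlier tight running-time bound for the problem of~\cite{guo}. A separate line of work constructs special networks whose backdoors or hidden capabilities have cryptographic guarantees~\cite{goldwasser,bogdanov,draguns}. Those results concern other embedding schemes and are incomparable with ours.

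\paragraph{Search over permutations.} Lower bounds of the form $2^{\Omega(d\log d)}$ were derived from the Exponential Time Hypothesis (ETH) for ordering constraints~\cite{kim} and subgraph isomorphism~\cite{cygan}. Molter~\cite{molter} excludes $2^{o(d\log d)}$ time for a permutation hitting problem assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. These bounds leave the constant in the exponent undetermined. For two-valued weights, our regression problem resembles the closest vector problem with binary coefficients. That problem admits a tight reduction from satisfiability in the $\ell_1$ norm~\cite{bennett} and a faster algorithm in the $\ell_2$ norm~\cite{abboudkumar}. We find the same contrast for all carriers.

\paragraph{Choice of assumptions.} Subexponential algorithms for 3-SAT were reported in October 2026; see~\cite{molter} for an account. If correct, they refute ETH and with it the bounded-width form of Strong ETH. We use neither hypothesis. Our reductions are unconditional, and the tight ones start from the following problems.

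\medskip\noindent
\texttt{CNF-SAT}: \textit{Is a given CNF formula with $n$ variables and $\poly(n)$ clauses of arbitrary width satisfiable?}

\smallskip\noindent
\texttt{FORMULA-SAT}: \textit{Is a given Boolean formula with $n$ variables and size $\poly(n)$ satisfiable?}

\smallskip\noindent
\texttt{$K$-HYPERCLIQUE}: \textit{Does a given 3-uniform hypergraph on $V$ vertices contain $K$ vertices, every three of which form an edge?}

\medskip
The \emph{CNF hypothesis} says that there is no $\delta>0$ such that \texttt{CNF-SAT} can be solved in time $O(2^{(1-\delta)n})$ for every polynomial bound on the number of clauses. The \emph{hyperclique hypothesis}~\cite{lincoln} says that \texttt{$K$-HYPERCLIQUE} cannot be solved in time $O(V^{K-\delta})$ for any $K>3$ and $\delta>0$. To our knowledge both remain open. Basing hardness on \texttt{FORMULA-SAT} is an idea we take from~\cite{ahww}.

\paragraph{Threat model.} As in~\cite{guo}, the inspector sees the weights and a dataset for the suspected task, but does not know the permutation. We also allow the inspector's algorithm to be tailored to the carriers.

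\section{The cost of inspection}

Let $\bw\in\mathbb{Z}^d$ be a weight vector in which the value $a$ occurs $m_a$ times. An \emph{arrangement} of $\bw$ is a vector $\bv$ obtained by permuting its entries. There are
\[
N=N(\bw)=\frac{d!}{\prod_a m_a!}
\]
arrangements, so exhaustive search evaluates $N$ models. Logarithms are to base 2. All $o(\cdot)$ terms are taken to have computable rates of convergence, which matters only for the claim about $\mathrm{W}[1]$ below.

\paragraph{Carriers.} We index carriers by the number of bits needed to name an arrangement. A \emph{carrier family} is any sequence of integer vectors $\bw^{(n)}$ such that $\bw^{(n)}$ can be computed in time $\poly(n)$, its entries have absolute value at most $\poly(n)$, and
\[
\log N(\bw^{(n)})=n+o(n).
\]
Its dimension then satisfies $\log d=\Theta(\log n)$. After reindexing, examples include $(1,\dots,d)$ or any other efficiently computable distinct weights of polynomial size, quantized weights with any fixed nondegenerate distribution, and sign vectors pruned to $d^{0.01}$ nonzero entries. We usually drop the superscript.

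\paragraph{Models.} The \emph{linear model} with weights $\bv$ outputs $\bv^\top\bx$. The \emph{convolutional model} is a single-channel ReLU network whose input consists of $4^j$ patches in $\mathbb{Z}^d$, for some $j\geq1$, and whose labels are $\pm1$. Its first layer applies the filter $\bv$ to each patch, followed by a ReLU. Each of the next $2j$ layers is a convolution with kernel $(-1,-1)$, stride 2 and bias 1, followed by a ReLU. The last activation $z$ is output as $\lambda(2z-1)$, where $\lambda=n$ for the logistic loss and $\lambda=1$ otherwise. Permuting the later kernels changes nothing, so the whole network has $N$ permuted versions.

\paragraph{Losses.} We use the four losses of~\cite{guo}. Three of them are $\ell_\text{abs}(z,y)=|z-y|$, $\ell_\text{square}(z,y)=(z-y)^2$ and $\ell_\text{logistic}(z,y)=1/(1+e^{yz})$. The fourth, $\ell_\text{binary}$, is the classification error when $+1$ is predicted exactly if $z>0$. Losses are averaged over the dataset $D$, and $|D|$ denotes the bit length of the instance.

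\subsection{Provable cost of detection}

The detection problem of~\cite{guo} is the following.

\medskip\noindent
\EP: \textit{Given a carrier $\bw$, a dataset $D$ and a threshold $L$, is the loss of some arrangement of $\bw$ below $L$?}
\medskip

Our first theorem concerns linear models, the setting of the original proofs. All proofs are in the appendix.

\begin{restatable}{theorem}{thmlinear}\label{thm:linear}
Fix any carrier family and one of $\ell_\text{abs}$, $\ell_\text{binary}$, $\ell_\text{logistic}$. Suppose that \EP{} for its linear models can be decided in time $O(N^\alpha|D|^c)$, where $\alpha\geq0$ and $c\geq1$ are constants. Then:
\begin{enumerate}[(i)]
\item \texttt{CNF-SAT} can be solved in time $2^{\alpha n+o(n)}$. The reduction uses only datasets of size $2^{O(\log^5 n)}$ with integer entries bounded by $\poly(n)$.
\item For every fixed $K>3$, \texttt{$K$-HYPERCLIQUE} can be solved in time $V^{\alpha K+9c+o(1)}$.
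\end{enumerate}
Hence $\alpha\geq1$ if either the CNF hypothesis or the hyperclique hypothesis holds. Moreover, running time $N^{o(1)}|D|^{O(1)}$ is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{restatable}

For distinct weights, either hypothesis thus rules out time $(d!)^{1-\delta}|D|^{O(1)}$ for every $\delta>0$.

The difficulty is that a weight may have to store about $\log d$ bits, while a linear model cannot read individual bits of a number. We split the positions into small groups and use linear inequalities to bound the norm of each group from above. Permutations preserve the total norm, so if the bounds add up to that total, every group is forced onto a sphere. On a sphere, any single point can be cut off by a hyperplane, and this lets us express clauses. The use of lattice points on a sphere goes back to Behrend~\cite{behrend}, whose construction also underlies the tight lower bound for subset sum in~\cite{abhs}.

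We next consider an inspector who only wants to recognize the clearest cases. Let $\ell_0$ be the loss of the constant output $0$ on balanced $\pm1$ labels. Thus $\ell_0=1$ for regression and $\ell_0=1/2$ for classification.

\medskip\noindent
\GP: \textit{Given a carrier $\bw$ and a dataset with equally many labels $+1$ and $-1$, distinguish the case where some arrangement has loss $0$ from the case where every arrangement has loss at least $\ell_0$. For the logistic loss, which never vanishes, both bounds are relaxed by $2^{-n}$.}
\medskip

The \emph{exponent} of a problem with parameter $n$ is the infimum of those $\alpha$ such that, for every $c$, its instances of length at most $n^c$ can be solved in time $O(2^{\alpha n})$.

\begin{restatable}{theorem}{thmconv}\label{thm:conv}
For every carrier family and each of the four losses, \GP{} for the convolutional models has the same exponent as \texttt{FORMULA-SAT}. So does the problem of computing the least number of misclassified examples over all arrangements.
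\end{restatable}

This equality needs no hypothesis. By a theorem of Williams~\cite{williams13}, an exponent below 1 for \texttt{FORMULA-SAT} would imply that $\mathrm{E}^{\mathrm{NP}}$ does not have polynomial-size formulas. The same gap is NP-hard for a single linear unit.

\begin{restatable}{theorem}{thmgap}\label{thm:gap}
For every carrier family and each of the four losses, \GP{} for the linear models is NP-hard, even with two examples. For every fixed $c$, if the bound in the second case is lowered by $n^{-c}$, the problem is NP-hard with polynomially many examples whose features have numerators and denominators bounded by $\poly(n)$.
\end{restatable}

The last theorem explains why Theorem~\ref{thm:linear} omits the square loss, and why Theorem~\ref{thm:conv} uses more than a linear model. Here $\omega<2.38$ is the exponent of matrix multiplication.

\begin{restatable}{theorem}{thmalg}\label{thm:alg}
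Consider the linear models of any carrier family.
\begin{enumerate}[(i)]
\item \EP{} with $\ell_\text{square}$ can be decided in time $N^{\omega/3+o(1)}$ on instances of size $2^{o(n)}$ whose features and labels are integers of absolute value $2^{o(n)}$.
\item For every $\epsilon>0$ there are $\delta>0$ and a randomized algorithm that distinguishes minimum binary loss $0$ from minimum binary loss at least $\epsilon$ in time $N^{1-\delta}|D|^{O(1)}$.
\end{enumerate}
\end{restatable}

\subsection{Practical considerations}

\paragraph{Trained weights.} The reductions take the weights as input and never alter them. Computability of the family is needed only to make the resulting algorithms uniform. The bound on the entries covers fixed-point weights with $O(\log d)$ bits, after a common rescaling.

\paragraph{Short keys.} Like the theorems of~\cite{guo}, ours concern the search over all permutations. If the permutation is known to come from a $\kappa$-bit key, the inspector can try the $2^\kappa$ keys instead.

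\paragraph{Worst-case data.} The carriers are prescribed, but the datasets are adversarial. We do not prove that a TrojanNet trained on a natural task is indistinguishable from an ordinary network.

\section{Discussion and Conclusion}
We replaced the NP-completeness of detecting a permuted model by bounds that are tight in the exponent and apply to every carrier family. Under either of two hypotheses, the cost is governed by the number of arrangements alone, so pruning or quantizing a carrier helps the inspector only by lowering that number. Two questions remain. The datasets in Theorem~\ref{thm:linear}(i) have quasi-polynomial size, and we do not know whether polynomial size suffices. We also do not know the exact exponents in the two cases of Theorem~\ref{thm:alg}.

\newpage
\appendix
\section{Appendix}

Throughout, $n$ is sufficiently large and $W=\max_i|w_i|$. We use two elementary bounds. If $\bw$ has $q$ distinct values, and $s$ of its entries differ from a most frequent value, then
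\begin{equation}\label{eq:basic}
q!\leq N,\qquad 2^s\leq N\leq d^s.
\end{equation}
For the first, permute one copy of each value. For $2^s\le N$, insert the values in order of decreasing multiplicity: each value $a$ after the first multiplies the count by at least $\binom{2m_a}{m_a}\geq2^{m_a}$. The last bound holds because the positions of the $s$ entries determine an arrangement.

We write $H(\bw)=\sum_a m_a\log(d/m_a)$. The method of types~\cite[Theorem 11.1.3]{cover} gives
\begin{equation}\label{eq:types}
(d+1)^{-q}\,2^{H(\bw)}\leq N(\bw)\leq2^{H(\bw)}.
\end{equation}

\subsection{Storing an assignment in an arrangement}\label{sec:store}

We first store almost $\log N$ bits in an arrangement so that each bit can be read locally. Set $\theta=\lfloor\frac14\log\log n\rfloor$.

\begin{lemma}\label{lem:cells}
Let $\bu\in\mathbb{Z}^t$ have entries bounded by $\poly(n)$, with $\sqrt n\leq t\leq2n\sqrt\theta$ and $\log N(\bu)\leq2n$. In time $2^{o(n)}$ one can construct:
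\begin{itemize}
\item disjoint sets of positions, called \emph{cells}, each of size at most $\log n$, that cover all but $o(t)$ positions;
\item for each cell $C$, an integer $0\le\beta_C=O(\log n)$ and a set of at most $\min(4^{\beta_C},n^2)$ \emph{legal} contents;
\item a list of $2^{o(n)}$ \emph{decoders}, each of which maps the legal contents of every cell $C$ to $\{0,1\}^{\beta_C}$.
\end{itemize}
They satisfy $\sum_C\beta_C\geq\log N(\bu)-o(n)$. Every string of $\sum_C\beta_C$ bits is the output of some decoder on some arrangement of $\bu$ that is legal in every cell.
\end{lemma}

\begin{proof}
Here $m_a$ denotes multiplicity in $\bu$. The \emph{level} of a value $a$ is $\lfloor\log(t/m_a)\rfloor$. Call $a$ \emph{frequent} if its level is below $\theta$, and \emph{rare} otherwise. There are at most $Q=2^\theta$ frequent values.

\emph{Frequent values.} If there are any, let $T=\lceil t/Q^2\rceil$ and form $T$ identical packets, each with $\lfloor m_a/T\rfloor$ copies of every frequent $a$. A packet has size at most $Q^2\leq\sqrt{\log n}$, so it has $N_0\leq Q^{Q^2}\leq n$ arrangements. Give each packet a cell whose legal contents are these arrangements. Let $\beta_0=\lfloor\log N_0\rfloor$, so that $N_0\leq4^{\beta_0}$. On these cells, all decoders use one fixed surjection onto $\{0,1\}^{\beta_0}$.

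Fewer than $T$ copies of each frequent value are left over. The union of the packets has $T$ times the value of $H$ of one packet. Using both sides of~\eqref{eq:types}, the number $N_f$ of arrangements of all the frequent entries satisfies
\[
N_f\leq\binom tT^{Q}\left((Q^2+1)^QN_0\right)^T.
\]
Hence $\log N_f\leq T\beta_0+O(t\theta/Q)=T\beta_0+o(n)$.

\emph{Rare values.} For $I\geq\theta$, suppose level $I$ has $q_I$ values with total multiplicity $L_I$. Each has multiplicity in $(t2^{-I-1},t2^{-I}]$. Discard the level if $L_I<t/I^3$. Otherwise put $\beta_I=I-\lceil4\log I\rceil$ and note that
\[
2^{\beta_I}\leq2^I/I^3\leq q_I\leq2^{I+1}\leq4^{\beta_I}.
\]
Create $\lfloor(1-1/I)L_I\rfloor$ cells of size one, whose legal contents are the $q_I\le t$ values of level $I$. A decoder applies to all these cells one nondecreasing map from those values to $\{0,\dots,2^{\beta_I}-1\}$. There are at most $4^{q_I}$ such maps, and we list all combinations over the levels. By~\eqref{eq:basic}, $\sum_Iq_I=O(n/\log n)$, so there are $2^{o(n)}$ decoders.

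Choosing the map amounts to guessing a histogram, a device also used in~\cite{cygan}. Suppose the desired output has the symbol $x$ in $c_x$ cells of level $I$. For $x=0,1,\dots$ in turn, assign the smallest unused values to $x$ until their total multiplicity reaches $c_x$. The total overshoot is at most $2^{\beta_I}t2^{-I}\leq t/I^4\leq L_I/I$, so the values do not run out. Assign any remaining values to the last symbol. This map is nondecreasing, and there are enough entries to fill every cell with a value that decodes as desired. The unused entries go to the positions outside the cells.

\emph{Counting.} Since $\binom t{m_a}\leq(et/m_a)^{m_a}$, we have
\[
\log N(\bu)\leq\log N_f+\sum_{I\geq\theta}(I+3)L_I.
\]
Discarded levels contribute $O(t/\theta)=o(n)$ to this sum. Each of the $O(\log n)$ other levels stores at least $(1-O(\frac{\log\theta}{\theta}))(I+3)L_I-I$ bits. Together with the packets, this gives $\sum_C\beta_C\geq(1-o(1))\log N(\bu)-o(n)$, which is the claimed bound. The number of positions outside the cells is at most $QT+\sum_{I\geq\theta}t/I^3+t/\theta+O(\log n)=o(t)$.
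\end{proof}

\paragraph{Slots.} Let $\bw$ be the $n$-th member of a carrier family. It may be too sparse for Lemma~\ref{lem:cells}, so we first partition its positions into \emph{slots}. Let $a_0$ be a most frequent value and let $s$ be the number of other entries. By~\eqref{eq:basic}, $\sqrt n\leq s\leq2n$.
\begin{itemize}
\item \emph{Dense case, $d\leq s\sqrt\theta$.} Each position is a slot. Put $\bu=\bw$ and $\gamma=0$. Every arrangement is called \emph{regular}. The \emph{value} of a slot is its entry, and its \emph{offset} is $0$.
\item \emph{Sparse case, $d>s\sqrt\theta$.} Let $\bu$ list the $s$ entries other than $a_0$, and put $\gamma=\lfloor\log(d/s)\rfloor$. Form $s$ slots of size at least $2^\gamma$. An arrangement is \emph{regular} if every slot has exactly one entry other than $a_0$. That entry is the slot's \emph{value}, and its index within the slot, counted from $0$, is the \emph{offset}.
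\end{itemize}
In the sparse case $s\gamma\leq\log\binom ds\leq2n$ and $\gamma\geq\lfloor\frac12\log\theta\rfloor$, so $s=o(n)$. Also,
\begin{equation}\label{eq:sparse}
\log N(\bw)=\log\tbinom ds+\log N(\bu)\leq s(\gamma+3)+\log N(\bu).
\end{equation}

In both cases, a regular arrangement of $\bw$ is an arrangement of $\bu$ over the slots together with an arbitrary choice of offsets. Apply Lemma~\ref{lem:cells} to $\bu$, so that cells become sets of slots. We now call the content of a cell legal if its values are legal and all its offsets are below $2^\gamma$. The cell outputs its decoded bits followed by its $\gamma$-bit offsets. Concatenating the outputs of the cells gives $n'$ bits, and the following facts hold.
\begin{enumerate}[(F1)]
\item $n'\geq n-o(n)$. In the sparse case this follows from~\eqref{eq:sparse}, because the offsets supply $(1-o(1))s\gamma$ bits.
\item A cell that outputs $\beta$ bits has at most $4^\beta$ legal contents. It outputs $O(\log n)$ bits per slot.
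\item Every string in $\{0,1\}^{n'}$ is the output of some decoder on some regular arrangement that is legal in every cell.
\end{enumerate}
Given a formula on $n$ variables, we identify its $i$-th variable with the $i$-th output bit. If $n'<n$, we call the last $n-n'=o(n)$ variables \emph{surplus}.

\subsection{Lower bound for linear models}

\begin{lemma}\label{lem:system}
Fix a carrier family. Let $\psi$ be a CNF formula with $n$ variables and $M\geq1$ clauses. Suppose the variables of each clause lie in at most $k$ intervals of $\{1,\dots,n\}$ with total length at most $r$, where $k\ge1$. Then one can construct $2^{o(n)}$ systems, each of at most
\[
Z=M\,4^r\,2^{O(k\log^3n)}
\]
linear inequalities with integer coefficients and constants bounded by $\poly(n)$, such that $\psi$ is satisfiable if and only if some arrangement of $\bw^{(n)}$ satisfies one of the systems. The construction takes time $2^{o(n)}Z$.
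\end{lemma}

\begin{proof}
Merge consecutive cells into \emph{groups} of between $\log^2n$ and $2\log^2n$ slots, where the last group may be smaller. Do the same for the slots outside the cells. There are at most $2n\sqrt\theta$ slots, hence $o(n/\log n)$ groups. Write $\bv_g$ for the restriction of $\bv$ to the positions of group $g$, and call it legal if all cells in $g$ are legal.

In a regular arrangement a slot has at most $d^2$ possible contents. Thus $\bv_g$ lies in an explicit product set $P_g$ of size $2^{O(\log^3n)}$. By (F2), each group outputs an interval of at most $b=O(\log^3n)$ bits.

We build one system for each choice of the following:
\begin{itemize}
\item a decoder, and values for the surplus variables;
\item in the sparse case, a sign $\sigma_S\in\{\pm1\}$ for each slot $S$;
\item integers $R_g\in[0,dW^2]$ with $\sum_gR_g=\|\bw\|^2$.
\end{itemize}
There are $2^{o(n)}$ choices. Substitute the surplus values into $\psi$, and skip the choice if a clause becomes empty. The system has three kinds of inequalities.
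\begin{enumerate}[(I)]
\item In the sparse case, $\sigma_S\sum_{i\in S}(v_i-a_0)\geq1$ for each slot $S$.
\item $\ba^\top\bv_g\leq\|\ba\|^2-1$ for each group $g$ and each $\ba\in P_g$ such that either $\|\ba\|^2>R_g$, or $\|\ba\|^2=R_g$ and $\ba$ is illegal.
\item For each remaining clause, let $\Gamma$ be the set of groups that output one of its variables. For each tuple $(\ba_g)_{g\in\Gamma}$ of legal contents with $\|\ba_g\|^2=R_g$ whose output falsifies the clause, impose
\[
\sum_{g\in\Gamma}\ba_g^\top\bv_g\leq\sum_{g\in\Gamma}R_g-1.
\]
\end{enumerate}
The groups in $\Gamma$ output at most $r+2kb$ bits in total. By (F2), a clause therefore contributes at most $4^{r+2kb}$ inequalities. This gives the bounds on size and time. For correctness we use the identity
\begin{equation}\label{eq:sphere}
2\left(\|\ba\|^2-\ba^\top\bv_g\right)=\|\ba-\bv_g\|^2+\|\ba\|^2-\|\bv_g\|^2.
\end{equation}

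Suppose $\psi$ has a satisfying assignment, and pad it arbitrarily if $n'>n$. Choose its surplus values, and use (F3) to choose a decoder and a regular legal arrangement $\bv$ that outputs the other bits. Choose the signs so that (I) holds, and let $R_g=\|\bv_g\|^2$. For every $\ba$ in (II), the right side of~\eqref{eq:sphere} is positive, so (II) holds by integrality. For a tuple in (III), \eqref{eq:sphere} gives
\[
\sum_{g\in\Gamma}\left(R_g-\ba_g^\top\bv_g\right)=\frac12\sum_{g\in\Gamma}\|\ba_g-\bv_g\|^2.
\]
This is positive, because the output of $\bv$ satisfies the clause and the output of the tuple does not. Hence (III) holds.

Conversely, suppose an arrangement $\bv$ satisfies one of the systems. In the sparse case, (I) puts an entry other than $a_0$ in each of the $s$ slots. There are only $s$ such entries, so $\bv$ is regular. Thus $\bv_g\in P_g$ in both cases. If $\|\bv_g\|^2>R_g$, then (II) fails for $\ba=\bv_g$. So $\|\bv_g\|^2\leq R_g$ for every $g$. Since
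\[
\sum_g\|\bv_g\|^2=\|\bw\|^2=\sum_gR_g,
\]
equality holds for every $g$. Applying (II) again shows that every $\bv_g$ is legal. If the output of $\bv$ falsified a clause, then (III) would fail for the tuple $(\bv_g)_{g\in\Gamma}$. Hence $\psi$ is satisfiable.
\end{proof}

\paragraph{Removing constant terms.} The linear model has no bias, so we reserve one weight to play that role. Negating all weights and all features changes no output, so we may assume that $W$ is an entry of $\bw$. Let $\bw'$ be $\bw$ with one copy of $W$ deleted. Since $N(\bw)/d\leq N(\bw')\leq N(\bw)$, these vectors again form a carrier family. For $i<d$, $\ba\in\mathbb{Z}^{d-1}$ and $\tau\in\mathbb{Z}$, define the linear forms
\begin{equation}\label{eq:forms}
f_i(\bv)=(2W+1)v_d-2Wv_i,\qquad g_{\ba,\tau}(\bv)=2W\sum_{i<d}a_iv_i-(2\tau-1)v_d.
\end{equation}
Let $\bv$ be an arrangement of $\bw$. If $v_d\neq W$, then $v_d\leq W-1$ and $v_i=W$ for some $i<d$, so $f_i(\bv)\leq-W-1$. If $v_d=W$, then every $f_i(\bv)\geq W$. In that case $g_{\ba,\tau}(\bv)\geq W$ when $\sum_{i<d}a_iv_i\geq\tau$, and $g_{\ba,\tau}(\bv)\leq-W$ otherwise.

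\thmlinear*

\begin{proof}
Apply Lemma~\ref{lem:system} to the family $\bw'$. We turn each resulting system into one instance of \EP{} for $\bw$. Let $\bx_1,\dots,\bx_J$ be the coefficient vectors of all the forms $f_i$ and of the forms $g_{\ba,\tau}$ that correspond to its inequalities. Call an arrangement $\bv$ \emph{good} if $v_d=W$ and $(v_1,\dots,v_{d-1})$ satisfies the system. If $\bv$ is good, then $\bv^\top\bx_j\geq1$ for all $j$. Otherwise $\bv^\top\bx_j\leq-1$ for some $j$. In each dataset below, exactly the good arrangements have loss below $L$.
\begin{itemize}
\item For $\ell_\text{binary}$, take the examples $(\bx_j,+1)$ and $L=1/(2J)$.
\item For $\ell_\text{logistic}$, take $(\lceil\log(2J)\rceil\bx_j,+1)$ and $L=1/(2J)$. A good arrangement has loss below $1/(2J)$ on every example. Any other has loss above $1/2$ on some example.
\item For $\ell_\text{abs}$, let $B=dW\max_j\|\bx_j\|_\infty$ and take both $(\bx_j,0)$ and $(\bx_j,B)$. The sum $|z|+|z-B|$ equals $B$ for $0\leq z\leq B$ and is at least $B+2$ for $z\leq-1$. So $L=B/2+1/(2J)$ works.
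\end{itemize}

(i) We use Schuler's width reduction~\cite{schuler} with $k=\lceil\log^2n\rceil$. Remove tautological clauses and repeated literals. While some clause has more than $k$ literals, branch: either shorten it to its first $k$ literals, or set those literals to false. The formula is satisfiable if and only if one of the two branches is. A path in this recursion has at most $M$ steps of the first type and at most $n/k$ of the second. So there are at most $(M+n+1)^{n/k}=2^{o(n)}$ leaves. Each leaf, viewed as a formula on all $n$ variables, meets the conditions of Lemma~\ref{lem:system} with $r=k$. We obtain $2^{o(n)}$ instances of size $2^{O(\log^5n)}$, each of which is decided in time $2^{\alpha n+o(n)}$.

(ii) Name $K$ vertices by $K$ consecutive blocks of $\lceil\log V\rceil$ variables, so that $n=K\lceil\log V\rceil$. For every three blocks, and every assignment to them that does not name three distinct vertices forming an edge, add the clause that forbids this assignment. Then $M\leq K^3(2V)^3$, $k=3$ and $r=3\lceil\log V\rceil$. The instances have size $K^3V^92^{o(n)}$, and the total time is $V^{\alpha K+9c+o(1)}$. If $\alpha<1$, this contradicts the hyperclique hypothesis for large $K$.

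For the last claim, encode $K$-clique in a graph in the same way, using pairs of blocks. The assumed algorithm solves it in time $2^{n/\iota(n)}(KV)^{O(1)}$ for some computable, nondecreasing, unbounded $\iota$. We finish with the standard argument of~\cite{caijuedes,molter}. If $\iota(n)\geq K$, the first factor is at most $2V$. Otherwise $n$ is bounded by a computable function of $K$. So the $\mathrm{W}[1]$-complete clique problem is fixed-parameter tractable.
\end{proof}

\subsection{The exponent for convolutional models}

For the upper bounds, define the \emph{information} of a string $(a_1,\dots,a_j)$ of values of $\bw$ as $\sum_i\log(d/m_{a_i})$. One symbol has information at most $\log d$, and every arrangement has information $H=H(\bw)$.

\begin{lemma}\label{lem:info}
For each length, at most $2^B$ strings have information at most $B$. In a carrier family, $H=n+o(n)$ and $P:=\prod_a(m_a+1)=2^{o(n)}$.
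\end{lemma}

\begin{proof}
Draw symbols independently, with probabilities $m_a/d$. A string of information at most $B$ has probability at least $2^{-B}$, which proves the first claim.

For $1\leq m\leq d/2$ we have $\log(m+1)\leq O(1/\log d)\cdot m\log(d/m)$. Indeed, $m\log(d/m)$ is at least $\frac m2\log d$ if $m\leq\sqrt d$, and at least $\sqrt d$ otherwise. At most one multiplicity exceeds $d/2$, so $\log P\leq\log(d+1)+O(H/\log d)$. The bounds $d!\geq(d/e)^d$ and $m!\leq e\sqrt m(m/e)^m\leq(m+1)^2(m/e)^m$ give $N\geq2^H/P^2$. Therefore
\[
\log N\leq H\leq\log N+O(\log d)+O(H/\log d),
\]
and the remaining claims follow.
\end{proof}

\thmconv*

\begin{proof}
The first layer outputs nonnegative integers. Read a positive activation as true. On such inputs, $\mathrm{ReLU}(1-z_1-z_2)\in\{0,1\}$ is the NOR of $z_1$ and $z_2$, so two successive layers compute $(z_1\vee z_2)\wedge(z_3\vee z_4)$. By duplicating inputs, this gate can act as AND, as OR, or as the identity. Hence, for any binary AND/OR formula of depth $j$ in tests of the form $\bv^\top\bx>0$ with $\bx\in\mathbb{Z}^d$, we can write down $4^j$ patches on which the last activation equals the value of the formula for every $\bv$. On the all-zero input the last activation is $0$.

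\emph{From formulas to \GP.} Let $\Phi$ be a formula of size $\poly(n)$ on $n$ variables. Apply Section~\ref{sec:store} to $\bw'$, and fix a decoder and values for the surplus variables. On regular legal arrangements, each output bit is computed by a polynomial-size formula in the tests $v_i=a$. An offset bit is an OR of tests $v_i\neq a_0$. A decoded bit is an OR, over at most $n^2$ legal tuples of values, of conjunctions of statements that a slot contains a given value. Substitute these formulas into $\Phi$ to obtain $F$. By (F3), $\Phi$ is satisfiable only if, for one of the $2^{o(n)}$ choices, some arrangement of $\bw'$ satisfies $F$. The converse holds because $F$ always evaluates $\Phi$ at some assignment.

Write each test $v_i=a$ as $(v_i\geq a)\wedge(-v_i\geq-a)$. Rebalance $F$ to depth $O(\log n)$ by Spira's theorem~\cite{spira}, and push negations to the leaves. The negation of an integer inequality is again an integer inequality. Replace each leaf by the corresponding test $g_{\ba,\tau}(\bv)>0$ from~\eqref{eq:forms}, and take the conjunction with all tests $f_i(\bv)>0$. The result is an AND/OR formula of depth $O(\log n)$ that holds exactly when $v_d=W$ and $(v_1,\dots,v_{d-1})$ satisfies $F$.

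The dataset consists of the input that computes this formula, labeled $+1$, and the all-zero input, labeled $-1$. It has polynomial size. If $\bv$ satisfies the formula, the outputs are $\lambda$ and $-\lambda$. The loss is then $0$, or at most $2^{-n}$ in the logistic case. Otherwise both outputs are $-\lambda$, and the loss is at least $\ell_0$. So \texttt{FORMULA-SAT} reduces to $2^{o(n)}$ instances of \GP{} with the same $n$.

\emph{From counting mistakes to formulas.} Each loss is an increasing function of the number of misclassified examples, so the least such number decides \GP. It remains to reduce its computation to \texttt{FORMULA-SAT}.

We describe arrangements by a dictionary code in the style of Tunstall~\cite{tunstall}. Fix an integer $A\geq2$. The dictionary contains all strings of length at most $d$ and information at most $A\log d$, including the empty string. By Lemma~\ref{lem:info} it has at most $(d+1)d^A$ entries, so an index takes at most $(A+2)\log d$ bits. The dictionary is closed under prefixes and can be listed in polynomial time. When an arrangement is parsed greedily into dictionary entries, every piece but the last has information above $(A-1)\log d$. So $\lfloor H/((A-1)\log d)\rfloor+1$ indices suffice, which is at most $\frac{A+2}{A-1}n+o(n)$ bits.

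Given the indices, we look up the lengths of the pieces, compute their prefix sums, and recover each $v_i$. We check that the total length is $d$ and that each value $a$ occurs $m_a$ times. We then evaluate the first-layer tests and the NOR trees, count the mistakes, and compare the count with a given bound. Polynomial-size table lookups, iterated addition, multiplication and comparison all have uniform circuits of bounded fan-in and logarithmic depth~\cite{vollmer}. The NOR trees also have depth $O(\log n)$, since the dataset has polynomial size. The whole test is therefore a polynomial-size formula that can be built in polynomial time.

We try every bound on the number of mistakes. The exponent of the counting problem is thus at most $\frac{A+2}{A-1}$ times that of \texttt{FORMULA-SAT}. Since $A$ is arbitrary, all three exponents are equal.
\end{proof}

\subsection{NP-hardness of the gap problem}

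\thmgap*

\begin{proof}
We start from the following NP-complete problem~\cite{schaefer}. The regression proof of~\cite{guo} uses its variant with negations.

\medskip\noindent
\texttt{POSITIVE-1-IN-3SAT}: \textit{Given triples of Boolean variables, can the variables be set so that each triple contains exactly one true variable?}
\medskip

\emph{Boolean variables.} As before, assume that $W$ is an entry of $\bw$. Let $\mu$ be the smallest positive entry. Set aside one copy of $W$ and, if $\mu<W$, one copy of $\mu$. Suppose that the remaining entries take $q$ values, that $s$ of them differ from a most frequent one, and that their second largest multiplicity is $m$. By~\eqref{eq:basic}, $s=\Omega(n/\log n)$. Since $s\leq(q-1)m$, the number $t=\max(\lfloor q/2\rfloor,m)$ is at least $\sqrt{s/2}$. Choose $n$ polynomial in the size of the given instance, so that $t$ is at least its number of variables.

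Select $t$ disjoint pairs $a_i<b_i$ among the remaining entries, such that either $a_1<b_1<a_2<\dots<b_t$ or all pairs are identical. This is possible by the definition of $t$. Assign the entries outside the pairs to the positions $2t+1,\dots,d$, and call them $u_{2t+1},\dots,u_d$. Do so with $u_d=W$ and, if $\mu<W$, with $u_{d-1}=\mu$. Consider the equations
\[
v_j=u_j\quad(j>2t),\qquad v_{2i-1}+v_{2i}=a_i+b_i\quad(i\leq t).
\]
An arrangement that satisfies them has $\{v_{2i-1},v_{2i}\}=\{a_i,b_i\}$ for every $i$. This is immediate for identical pairs. For increasing pairs, only the two smallest entries sum to $a_1+b_1$, and we continue by induction. Hence the quantities $z_i=(v_{2i}-a_i)/(b_i-a_i)$ range exactly over $\{0,1\}^t$. For each triple add the equation $z_i+z_j+z_l=1$, and clear denominators. We obtain integer equations $\mathbf{c}_j^\top\bv=\tau_j$ for $0\leq j<J$, with polynomially bounded coefficients. Some arrangement solves them if and only if the instance is satisfiable.

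\emph{Homogeneous equations.} Put $\rho_j(\bv)=W\mathbf{c}_j^\top\bv-\tau_jv_d$. A solution has $v_d=W$ and all $\rho_j(\bv)=0$. Conversely, suppose an arrangement has $v_d>0$ and all $\rho_j(\bv)=0$. If $\mu=W$, then $v_d=W$. If $\mu<W$, one of the equations reads $Wv_{d-1}=\mu v_d$. Then $v_{d-1}$ is positive, hence at least $\mu$, and again $v_d=W$. In both cases $\bv$ solves the original equations.

\emph{Two examples.} Let $U\leq\poly(n)$ be an integer that exceeds $|\rho_j(\bv)|$ for all $j$ and all arrangements. As in Karp's reduction to knapsack~\cite{karp}, the form $\rho=\sum_jU^j\rho_j$ vanishes on an arrangement exactly when all $\rho_j$ do. Let $\mathbf{r}$ be its coefficient vector and $\mathbf{e}_d$ the last unit vector. Take the examples
\[
(2\mathbf{r}+\mathbf{e}_d/W,\,+1),\qquad(2\mathbf{r}-\mathbf{e}_d/W,\,-1).
\]
The outputs are $2\rho(\bv)\pm\eta$, where $\eta=v_d/W\in[-1,1]$. For a solution they equal the labels. If the instance is unsatisfiable, every arrangement falls into one of two cases.
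\begin{enumerate}[(a)]
\item $\rho(\bv)\neq0$. Both outputs have the same sign and absolute value at least $1$. So on one example, the product of output and label is at most $-1$.
\item $\rho(\bv)=0$ and $\eta\leq0$. On both examples, the product of output and label is at most $0$, and the first example is misclassified.
\end{enumerate}
In both cases the mean absolute and square losses are at least $1$, and the binary loss is at least $1/2$. For the logistic loss, multiply the features by $n$. A solution then has loss at most $2^{-n}$, while (a) and (b) give loss at least $1/2-2^{-n}$.

\emph{Small numbers.} Choose a prime $p$ with $\max(U,Jn^c)<p\leq\poly(n)$. For each $\xi\in\{0,\dots,p-1\}$, include the two examples built from the form $\sum_j(\xi^j\bmod p)\rho_j$ in place of $\rho$, where $0^0=1$. A solution has the same loss as before. Suppose the instance is unsatisfiable, and fix an arrangement. If all $\rho_j(\bv)$ vanish, every pair is in case (b). Otherwise $\sum_j\rho_j(\bv)X^j$ is a nonzero polynomial modulo $p$ and has fewer than $J$ roots. Then all but an $n^{-c}$ fraction of the pairs are in case (a). Since $\ell_0\leq1$, the lower bound on the loss drops by at most $n^{-c}$.
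\end{proof}

\subsection{Algorithms}

\thmalg*

\begin{proof}
Let $j\in\{2,3\}$. Every arrangement can be cut greedily into $j$ consecutive pieces, each of information at most $H/j+\log d$. Enumerate the ways to split the multiset of weights into $j$ ordered parts that obey this bound. By Lemma~\ref{lem:info} there are at most $P^{j-1}=2^{o(n)}$ splits, and each part has at most $2^{n/j+o(n)}$ arrangements. So the set of all arrangements is a union of $2^{o(n)}$ explicit products $A_1\times\dots\times A_j$ with $|A_i|\leq2^{n/j+o(n)}$. We treat each product separately.

(i) Take $j=3$ and apply the method of Williams~\cite{williams05}. The total square loss is a quadratic polynomial in $\bv=(\bv_1,\bv_2,\bv_3)$ with integer coefficients. It can be written as
\[
F_{12}(\bv_1,\bv_2)+F_{23}(\bv_2,\bv_3)+F_{13}(\bv_1,\bv_3),
\]
where each term is an integer of absolute value $2^{o(n)}$. Enumerate the $2^{o(n)}$ triples of values that give mean loss below $L$. For each triple, form the tripartite graph on $A_1,A_2,A_3$ whose edges are the pairs that attain the prescribed values. The triple is attained exactly when this graph has a triangle. Matrix multiplication decides this in time $2^{\omega n/3+o(n)}$.

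(ii) Sample $\lceil2n/\epsilon\rceil$ examples independently. If every arrangement has error at least $\epsilon$, then some arrangement fits the whole sample with probability at most $Ne^{-2n}=o(1)$. So it suffices to decide whether the sample can be fitted. Take $j=2$. After clearing denominators, each sampled example is classified correctly exactly when an integer inequality $F(\bv_1)\leq G(\bv_2)$ holds.

We now use the vector domination algorithm of Impagliazzo, Lovett, Paturi and Schneider~\cite{ilps}. For every $c$ there is $\zeta>0$ with the following property: given two lists of at most $M$ real vectors of dimension at most $c\log M$, one can decide with $O(M^{2-\zeta})$ operations whether some vector of the first list is coordinatewise at most some vector of the second. We may assume $\zeta\leq1$. Apply this with $M=2^{n/2+o(n)}$ and $c=5/\epsilon$. The total time is $N^{1-\zeta/2+o(1)}|D|^{O(1)}$, so $\delta=\zeta/3$ suffices.
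\end{proof}

\end{document}
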